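# Source Representation without Tikhonov Term for Boundary Control Problems with State Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The source representation method approximates a state-constrained Robin boundary control problem for the Laplace equation by means of a Lavrentiev parameter $\lambda$ and a Tikhonov parameter $\varepsilon$. We ask whether the Tikhonov term can be omitted. For bounded domains with connected Lipschitz boundary and continuous state bounds, the controls of asymptotic minimizers still converge if $\varepsilon=0$. Their limit solves a relaxed problem, in which only the balayage of the constraint onto the boundary is imposed. In every dimension $N\ge2$, we characterize the domains and bounds for which this limit is the true solution for all desired states. In the plane and for a constant bound, this happens if and only if the Martin kernel is non-integrable for a dense set of poles. No domain with a $\mathcal C^2$ boundary piece has the property, but Lipschitz domains that have it for all superharmonic bounds are constructed in all dimensions. On smooth domains and for $\varepsilon=O(\lambda)$, all limits are identified. There, convergence to the true solution is equivalent to $\varepsilon/\lambda^2\to\infty$, unless the constraint is redundant or active everywhere.

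**Keywords.** Optimal boundary control, pointwise state constraints, source representation, Lavrentiev type regularization, balayage, harmonic measure, Martin kernel

**Mathematics Subject Classification (2020).** 49J20, 49J45, 49N10, 31B25

## 1. Introduction

Lagrange multipliers for pointwise state constraints are in general only measures, see Casas [4]. Such constraints are therefore often regularized before a Newton type method is applied. Common choices are the Moreau–Yosida penalty of Ito and Kunisch [9] and the Lavrentiev type regularization of Meyer, Rösch and Tröltzsch [17]. The latter adds a small multiple of the control to the state, so both must be defined on the same set. For boundary controls, one can use instead the virtual control of Krumbiegel and Rösch [14] or the source representation of Tröltzsch and Yousept [20, 21].

We consider the model problem of [21],

$$\text{minimize}\quad \frac12\int_\Omega (y-y_d)^2\,dx+\frac\kappa2\int_\Gamma u^2\,ds \tag{P}$$

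subject to

$$-\Delta y=0\ \text{ in }\Omega,\qquad \partial_\nu y+y=u\ \text{ on }\Gamma, \tag{1}$$

$$y\le\psi\quad\text{a.e. in }\Omega. \tag{2}$$

Here, $\Omega\subset\mathbb R^N$, $N\ge2$, is a bounded domain with connected Lipschitz boundary $\Gamma$, and $\kappa>0$, $y_d\in L^2(\Omega)$, $\psi\in\mathcal C(\overline\Omega)$ are given. Let $S:L^2(\Gamma)\to L^2(\Omega)$ be the map $u\mapsto y$, let $f(u)$ be the reduced objective, and let $\bar u$ be the solution of (P). The source representation method sets $u=S^*v$ with $v\in L^2(\Omega)$ and solves

$$\text{minimize}\quad f(S^*v)+\frac\varepsilon2\|v\|_{L^2(\Omega)}^2\quad\text{subject to}\quad \lambda v+SS^*v\le\psi\ \text{ a.e. in }\Omega. \tag{P$_{\lambda,\varepsilon}$}$$

By [21, Theorem 4.2], the resulting boundary controls converge to $\bar u$ as $\lambda\to0$, provided that

$$\varepsilon=c_0\lambda^{1+c_1},\qquad c_0>0,\quad 0\le c_1<1. \tag{3}$$

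The method was carried over to parabolic problems by Neitzel and Tröltzsch [19] and by Neitzel [18]. We are not aware of published results on what it computes if $\varepsilon$ is of order $\lambda^2$ or smaller.

Condition (3) bounds $\varepsilon$ from below, although $f$ is already strongly convex and the distributed Lavrentiev method needs no additional term. This raises the question of the present paper: *when can the Tikhonov term be omitted?*

The answer depends on the fine geometry of $\Gamma$, and it is roughness that helps. For $\varepsilon=0$, the controls of asymptotic minimizers converge to the minimizer of $f$ under the weaker constraint

$$\int_\Omega k(x,\xi)\,\big(\psi(x)-y(x)\big)\,dx\ge0\quad\text{for almost all }\xi\in\Gamma, \tag{4}$$

where $k$ is the Martin kernel (Theorem 3.1). Let $\omega$ be the harmonic measure with a fixed pole, let $R=\operatorname{diam}\Omega$, and put

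$$W(\xi):=\int_0^R\frac{r^{N-1}}{\omega(B_r(\xi))}\,dr\in(0,\infty],\qquad \xi\in\Gamma. \tag{5}$$

Our main result, Theorem 4.1, states that the limit equals $\bar u$ for every $y_d$ if and only if the following two conditions hold:

**(A)** The harmonic function with boundary values $\psi_{|\Gamma}$ does not exceed $\psi$ in $\Omega$.

**(B)** For every $M>0$, the only function in $H^1(\Gamma)$ that vanishes a.e. on $\{W>M\}$ is zero.

Condition (A) holds for constant and, more generally, for superharmonic bounds. For $N=2$, condition (B) means that $W=\infty$ on a dense set. We construct Lipschitz domains with property (B) in every dimension, arbitrarily close to a ball (Theorem 5.1).

In contrast, a single $\mathcal C^2$ piece of boundary makes the restriction $c_1<1$ in (3) necessary for a nonempty open set of desired states (Theorem 6.1). On $\mathcal C^\infty$ domains it is necessary whenever (2) is neither redundant nor active everywhere (Theorem 6.2). On a polygon, if (2) is not active everywhere, the method with $\varepsilon=0$ finds $\bar u$ exactly when the constraint is needed only at the vertices with angle at most $\pi/2$ (Corollary 4.2).

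These results connect the method with a classical topic, the integrability of positive harmonic and superharmonic functions, see Aikawa [1]. The closest works on that side are those of Hansen and Netuka [7] and Aikawa [2] on volume densities that reproduce harmonic functions and are bounded away from zero. The right angle is also the known threshold for the persistence of corners in Hele-Shaw flow [13]. The estimates for harmonic measure that we use are classical.

Section 2 fixes the notation and collects these estimates. The limit problems are derived in Section 3, and the characterization is proved in Section 4. Section 5 contains the construction of domains with property (B). The threshold $\varepsilon\sim\lambda^2$ is discussed in Section 6.

## 2. Problem formulation

The assumptions stated after (2) hold throughout. Inner products and norms of $L^2(\Omega)$ and $L^2(\Gamma)$ carry the subscripts $\Omega$ and $\Gamma$. The balls $B_r(\xi)$ are closed, and $c$ denotes a generic positive constant. Problem (P) consists in minimizing

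$$f(u)=\frac12\|Su-y_d\|_\Omega^2+\frac\kappa2\|u\|_\Gamma^2\quad\text{over}\quad U_{ad}:=\{u\in L^2(\Gamma)\mid Su\le\psi\}.$$

The operator $S$ is compact and injective, and $S1=1$. In particular, $U_{ad}$ is not empty, and $\bar u$ exists and is unique. We put $\bar y=S\bar u$. The adjoint is given by $S^*v=p_{|\Gamma}$, where

$$-\Delta p=v\ \text{ in }\Omega,\qquad \partial_\nu p+p=0\ \text{ on }\Gamma. \tag{6}$$

For $\varepsilon=0$, the objective of $(\mathrm P_{\lambda,\varepsilon})$ is not coercive, so we work with asymptotic minimizers.

**Definition 2.1.** Let $\lambda_n>0$, $\lambda_n\to0$ and $0\le\varepsilon_n=O(\lambda_n)$. Denote the infimum of $(\mathrm P_{\lambda_n,\varepsilon_n})$ by $j_n$. We call $(\lambda_n,\varepsilon_n,v_n)$ a *regularizing sequence* if $v_n$ is feasible for $(\mathrm P_{\lambda_n,\varepsilon_n})$ and

$$f(S^*v_n)+\frac{\varepsilon_n}2\|v_n\|_\Omega^2-j_n\to0 .$$

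The associated boundary controls are always denoted by $u_n:=S^*v_n$.

If $\varepsilon_n>0$, the exact solutions form such a sequence.

Let $\omega^x$ be the harmonic measure with pole $x\in\Omega$. We fix $x_0\in\Omega$ and write $\omega=\omega^{x_0}$ and $\omega(\xi,r)=\omega(B_r(\xi))$. The next two lemmas are known. In the first one, (i) is due to Dahlberg [5, 6]. Parts (ii) and (iii) follow from the $L^2$ theory of the Neumann and regularity problems by Jerison and Kenig [10] and Verchota [22], since (1) is a Neumann problem with datum $u-y\in L^2(\Gamma)$.

**Lemma 2.1.**

(i) *The measures $\omega^x$ have the same null sets as the surface measure. The harmonic extension $\mathcal Hg(x):=\int_\Gamma g\,d\omega^x$ is bounded from $L^2(\Gamma)$ to $L^2(\Omega)$.*

(ii) *The map $u\mapsto(Su)_{|\Gamma}$ is an isomorphism from $L^2(\Gamma)$ onto $H^1(\Gamma)$, and $Su=\mathcal H((Su)_{|\Gamma})$. The nontangential maximal function of the gradient satisfies $\|(\nabla Su)^*\|_\Gamma\le c\|u\|_\Gamma$.*

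(iii) *Let $N\ge3$ and $V\rho(x):=\int_\Gamma|x-\xi|^{2-N}\rho(\xi)\,ds(\xi)$. Then $\rho\mapsto(V\rho)_{|\Gamma}$ is an isomorphism from $L^2(\Gamma)$ onto $H^1(\Gamma)$, and $V\rho=\mathcal H((V\rho)_{|\Gamma})$ in $\Omega$.*

For the second lemma we refer to [3, 8, 11] and [12, Chapter 1]. Estimate (9) is the limiting form of the change of pole formula.

**Lemma 2.2.** *There is a continuous function $k>0$ on $\Omega\times\Gamma$, harmonic in the first variable, with $d\omega^x=k(x,\cdot)\,d\omega$. Moreover, there are $c,\alpha>0$ and $\theta\in(0,1)$ such that for all $x\in\Omega$, $\xi\in\Gamma$ and $r>0$,*

$$\omega(\xi,2r)\le c\,\omega(\xi,r), \tag{7}$$

$$\omega^x(\Gamma\setminus B_r(\xi))\le c\,\big(|x-\xi|/r\big)^\alpha, \tag{8}$$

$$c^{-1}\,\frac{\omega^x(B_r(\xi))}{\omega(\xi,r)}\le k(x,\xi)\le c\,\frac{\omega^x(B_r(\xi))}{\omega(\xi,r)}\qquad\text{if } r\le\theta|x-\xi|. \tag{9}$$

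By (7), we have $\inf_{\xi\in\Gamma}\omega(\xi,r)>0$ for every $r>0$. Since $\omega(\cdot,r)$ is upper semicontinuous, Fatou's lemma shows that $W$ is lower semicontinuous. Thus the sets $\{W>M\}$ are open in $\Gamma$. The function $W$ measures the mass

$$\Theta(\xi):=\int_\Omega k(x,\xi)\,dx$$

of the Martin kernel.

**Lemma 2.3.** *For all $x\in\Omega$ and $\xi\in\Gamma$,*

$$k(x,\xi)\le \frac{c}{\omega(\xi,|x-\xi|)},\qquad c^{-1}W(\xi)\le\Theta(\xi)\le c\,W(\xi). \tag{10}$$

*Moreover, $\Theta<\infty$ a.e. on $\Gamma$.*

*Proof.* Put $r=\theta|x-\xi|$. By (7) and (9), $k(x,\xi)$ is comparable to $\omega^x(B_r(\xi))/\omega(\xi,|x-\xi|)$. This gives the first estimate and, in polar coordinates, $\Theta\le cW$.

Each $\xi$ is the vertex of a truncated cone of fixed aperture and radius $h\le R$, on which $\operatorname{dist}(x,\Gamma)\ge c|x-\xi|$. Let $x$ lie in this cone. By (8), the harmonic measure of $B_r(\xi)$ is at least $\frac12$ at the point $\xi+\theta'(x-\xi)$, where $\theta'>0$ is a small constant. Harnack's inequality along the segment yields $\omega^x(B_r(\xi))\ge c$. Integrating over the cone and using the monotonicity of $\omega(\xi,\cdot)$, we find

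$$\Theta(\xi)\ge c\int_0^h\frac{t^{N-1}}{\omega(\xi,t)}\,dt\ge c\,(h/R)^N\,W(\xi).$$

The last assertion follows from $\int_\Gamma\Theta\,d\omega=|\Omega|$. □

## 3. Convergence analysis

For $\zeta\in L^2(\Omega)$, the function $\mathcal H^*\zeta\in L^2(\Gamma)$ is the density of the balayage of $\zeta\,dx$ onto $\Gamma$. By Fubini's theorem,

$$\mathcal H^*\zeta(\xi)=\frac{d\omega}{ds}(\xi)\int_\Omega k(x,\xi)\,\zeta(x)\,dx,$$

where the integral converges absolutely for almost all $\xi$. Hence the controls whose states satisfy (4) form the closed convex set

$$U_0:=\{u\in L^2(\Gamma)\mid \mathcal H^*(\psi-Su)\ge0\ \text{ a.e. on }\Gamma\}.$$

We denote the unique minimizer of $f$ over $U_0$ by $\bar u_0$. For $0<\gamma<\infty$, let $(\bar u_\gamma,\bar w_\gamma)$ be the unique solution of

$$\text{minimize}\quad f(u)+\frac\gamma2\|w\|_\Omega^2\quad\text{subject to}\quad Su+w\le\psi,\quad S^*w=0. \tag{Q$_\gamma$}$$

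The function $w$ resembles the virtual control of [14], but it is confined to the kernel of $S^*$. We also set $\bar u_\infty:=\bar u$ and

$$D:=\{u\in L^2(\Gamma)\mid Su+w\le\psi\ \text{ for some }w\in\ker S^*\}.$$

If $g\ge0$ is Lipschitz on $\Gamma$, then $\mathcal Hg$ is a nonnegative element of the range of $S$. Testing with these functions shows that $U_{ad}\subset D\subset U_0$.

In the rest of this section, a regularizing sequence is fixed. We begin with upper bounds for $j_n$. For $w=0$, the following construction is that of [21, Theorem 4.1 and Lemma 4.2].

**Lemma 3.1.** *If $Su+w\le\psi$ and $S^*w=0$, then*

$$j_n\le f(u)+\frac{\varepsilon_n}{2\lambda_n^2}\|w\|_\Omega^2+o(1).$$

*Proof.* Let $\{e_i\}$ be an orthonormal basis of eigenvectors of $S^*S$. The eigenvalues $\sigma_i$ are positive because $S$ is injective. For $z_n:=S(\lambda_n+S^*S)^{-1}u$, dominated convergence gives

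$$\|S^*z_n-u\|_\Gamma^2=\sum_i\frac{\lambda_n^2\,(u,e_i)_\Gamma^2}{(\lambda_n+\sigma_i)^2}\to0,\qquad \lambda_n\|z_n\|_\Omega^2=\sum_i\frac{\lambda_n\sigma_i\,(u,e_i)_\Gamma^2}{(\lambda_n+\sigma_i)^2}\to0. \tag{11}$$

The function $\hat v_n:=z_n+w/\lambda_n$ satisfies $\lambda_n\hat v_n+SS^*\hat v_n=Su+w\le\psi$ and $S^*\hat v_n=S^*z_n$. Since $z_n$ is orthogonal to $w$ and $\varepsilon_n=O(\lambda_n)$, the assertion follows. □

For elements of $U_0$, we place the slack of the constraint in a thin boundary layer.

**Lemma 3.2.** *If $\varepsilon_n/\lambda_n^3\to0$, then $\limsup_n j_n\le f(u)$ for every $u\in U_0$.*

*Proof.* Put $b:=\mathcal H^*(\psi-Su)\ge0$. Choose a finite partition of unity $\{\chi_i\}$ on $\Gamma$ such that, near $\operatorname{supp}\chi_i$, the domain lies above a Lipschitz graph in the direction of a unit vector $a_i$. In the coordinates $x=\xi+ta_i$, we have $dx=J_i(\xi)\,ds\,dt$ with $c\le J_i\le1$. For small $\delta>0$, define

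$$s_{\delta,i}(\xi+ta_i):=\frac{\chi_i(\xi)\,b(\xi)}{\delta\,J_i(\xi)},\qquad \xi\in\operatorname{supp}\chi_i,\quad 0<t<\delta,$$

and $s_{\delta,i}:=0$ elsewhere. Then $s_\delta:=\sum_is_{\delta,i}$ is nonnegative and $\|s_\delta\|_\Omega^2\le c/\delta$.

Let $d\in L^2(\Gamma)$ and $y=Sd$. Since $(\psi-Su,y)_\Omega=(b,y)_\Gamma$, Lemma 2.1(ii) yields

$$|(\psi-Su-s_\delta,y)_\Omega|\le\sum_i\int_\Gamma\frac{\chi_ib}{\delta}\int_0^\delta|y(\xi)-y(\xi+ta_i)|\,dt\,ds\le\delta\,\|b\|_\Gamma\|(\nabla y)^*\|_\Gamma\le c\,\delta\|d\|_\Gamma .$$

Thus $r_\delta:=S^*(\psi-Su-s_\delta)$ satisfies $\|r_\delta\|_\Gamma\le c\delta$.

The function $\hat v_n:=(\lambda_n+SS^*)^{-1}(\psi-s_\delta)$ is feasible for $(\mathrm P_{\lambda_n,\varepsilon_n})$, and

$$S^*\hat v_n=(\lambda_n+S^*S)^{-1}(S^*Su+r_\delta).$$

In view of (11), we obtain

$$\|S^*\hat v_n-u\|_\Gamma\le o(1)+\frac{c\,\delta}{\lambda_n},\qquad \varepsilon_n\|\hat v_n\|_\Omega^2\le\frac{c\,\varepsilon_n}{\lambda_n^2\,\delta}.$$

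Both bounds tend to zero for $\delta=\lambda_n\big(\lambda_n+(\varepsilon_n/\lambda_n^3)^{1/2}\big)$. □

**Lemma 3.3.** *The sequence $\{u_n\}$ is bounded in $L^2(\Gamma)$, and its weak accumulation points belong to $U_0$.*

*Proof.* Lemma 3.1 with $(u,w)=(\bar u,0)$ gives $\limsup_nj_n\le f(\bar u)$, so $\{u_n\}$ is bounded. Let $g\ge0$ be Lipschitz on $\Gamma$ and write $\mathcal Hg=Sd$. Then

$$0\le(\psi-Su_n-\lambda_nv_n,Sd)_\Omega=(\mathcal H^*(\psi-Su_n),g)_\Gamma-\lambda_n(u_n,d)_\Gamma .$$

The last term tends to zero, and $g$ is arbitrary. □

**Theorem 3.1.** *The following convergences hold strongly in $L^2(\Gamma)$.*

(i) *If $\varepsilon_n/\lambda_n^2\to\gamma\in(0,\infty]$, then $u_n\to\bar u_\gamma$.*

(ii) *If $\varepsilon_n/\lambda_n^3\to0$, in particular if $\varepsilon_n=0$, then $u_n\to\bar u_0$.*

(iii) *If $\varepsilon_n/\lambda_n^2\to0$ and $D$ is dense in $U_0$, then $u_n\to\bar u_0$.*

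(iv) *If $\bar u_0=\bar u$, then $u_n\to\bar u$ without any lower bound on $\varepsilon_n$.*

*Proof.* In the cases (ii)–(iv), Lemmas 3.1 and 3.2 give $\limsup_nf(u_n)\le f(\bar u_0)$. By Lemma 3.3 and weak lower semicontinuity, every weak accumulation point of $\{u_n\}$ minimizes $f$ over $U_0$. Hence $u_n\rightharpoonup\bar u_0$ and $f(u_n)\to f(\bar u_0)$. As $S$ is compact, this implies $\|u_n\|_\Gamma\to\|\bar u_0\|_\Gamma$, and the convergence is strong.

In case (i), put $w_n=\lambda_nv_n$ and $\gamma_n=\varepsilon_n/\lambda_n^2$. Then

$$Su_n+w_n\le\psi,\qquad S^*w_n=\lambda_nu_n\to0,\qquad f(u_n)+\frac{\gamma_n}2\|w_n\|_\Omega^2=j_n+o(1).$$

If $\gamma=\infty$, then $w_n\to0$, so the weak accumulation points of $\{u_n\}$ lie in $U_{ad}$. Since $\limsup_nj_n\le f(\bar u)$, we conclude as before. This is the argument of [21].

If $\gamma<\infty$, then $\{(u_n,w_n)\}$ is bounded, and its weak accumulation points are feasible for $(\mathrm Q_\gamma)$. By Lemma 3.1, $\limsup_nj_n$ does not exceed the optimal value of $(\mathrm Q_\gamma)$. Hence $(u_n,w_n)\rightharpoonup(\bar u_\gamma,\bar w_\gamma)$, and the objective values converge. Both summands of the objective are weakly lower semicontinuous, so each of them converges. Strong convergence follows. □

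## 4. Source representation without Tikhonov term

By Theorem 3.1, we have to compare $U_0$ with $U_{ad}$. Where $W(\xi)$ is large, most of the mass of $k(\cdot,\xi)$ lies close to $\xi$, and (4) almost becomes a pointwise constraint at $\xi$. For $N\ge3$ the states may be discontinuous. We control their discontinuous part by a superharmonic function.

**Lemma 4.1.** *Let $u\in L^2(\Gamma)$ and $\delta>0$. There exist a Lipschitz function $\ell$ on $\overline\Omega$ and a superharmonic function $\beta\ge0$ on $\mathbb R^N$ such that $\beta_{|\Gamma}\in H^1(\Gamma)$, $\|\beta\|_\Gamma\le\delta$ and*

$$|\psi-Su-\ell|\le\beta\quad\text{in }\Omega\text{ and a.e. on }\Gamma. \tag{12}$$

*For $N=2$, the function $\beta$ can be taken constant.*

*Proof.* If $N=2$, then $H^1(\Gamma)\subset\mathcal C(\Gamma)$. Hence $\psi-Su\in\mathcal C(\overline\Omega)$, and we approximate this function uniformly by Lipschitz functions.

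If $N\ge3$, then $Su=V\rho$ with $\rho\in L^2(\Gamma)$ by Lemma 2.1. Split $\rho=\rho_1+\rho_2$ with $\rho_1$ bounded and $\|\rho_2\|_\Gamma$ small. The potential $V\rho_1$ is continuous. Given $\delta'>0$, we can thus choose a Lipschitz function $\ell$ with $|\psi-V\rho_1-\ell|\le\delta'$ on $\overline\Omega$. Then $\beta:=V|\rho_2|+\delta'$ has the required properties if $\|\rho_2\|_\Gamma$ and $\delta'$ are small enough. □

**Lemma 4.2.** *There is a constant $c_*$, depending only on $\Omega$ and $x_0$, with the following property. If $u\in U_0$ and $\delta,\ell,\beta$ are as in Lemma 4.1, then there exists $M>0$ such that*

$$\ell+c_*\beta+\delta\ge0\quad\text{a.e. on }\{W>M\}.$$

*Proof.* For almost all $\xi\in\Gamma$, we have $\Theta(\xi)<\infty$ and, by (4) and (12),

$$0\le\int_\Omega k(x,\xi)\,\ell(x)\,dx+\int_\Omega k(x,\xi)\,\beta(x)\,dx. \tag{13}$$

The means of $\beta$ over spheres centered at $\xi$ do not exceed $\beta(\xi)$. Therefore (10) gives

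$$\int_\Omega k(x,\xi)\beta(x)\,dx\le c\int_{B_R(\xi)}\frac{\beta(x)\,dx}{\omega(\xi,|x-\xi|)}\le c\,\beta(\xi)W(\xi)\le c_*\beta(\xi)\Theta(\xi).$$

Choose $r>0$ such that $|\ell(x)-\ell(\xi)|\le\delta/2$ whenever $|x-\xi|\le r$. By (10), $k(x,\xi)$ is uniformly bounded for $|x-\xi|\ge r$. Hence

$$\int_\Omega k(x,\xi)\ell(x)\,dx\le\Big(\ell(\xi)+\frac\delta2\Big)\Theta(\xi)+C$$

with $C$ independent of $\xi$. We insert both estimates in (13) and divide by $\Theta(\xi)$. By (10), $C/\Theta\le\delta/2$ holds on $\{W>M\}$ for large $M$. □

Next, we describe where (4) tolerates a violation of (2). A measurable set $A\subset\Omega$ is called *light* if

$$\sup_{\xi\in\Gamma}\int_Ak(x,\xi)\,dx<\infty .$$

Relatively compact subsets of $\Omega$ are light.

**Lemma 4.3.** *Let $u\in U_{ad}$ with $Su\not\equiv\psi$. Let $u'\in L^2(\Gamma)$ be such that $Su'-\psi$ is bounded from above and $\{Su'>\psi\}$ is light. Then $u+t(u'-u)\in U_0$ for all small $t>0$.*

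*Proof.* There is a closed ball $K\subset\Omega$ on which $\psi-Su$ has a positive lower bound, and $k$ has a positive lower bound on $K\times\Gamma$. For the state of $u+t(u'-u)$, the integral in (4) is therefore at least $(1-t)c-tC$, with $c,C>0$ independent of $\xi$. □

The proof of the next lemma adapts the nearest point argument for the weak maximum principle of Riesz potentials, cf. [15, Chapter I].

**Lemma 4.4.** *Let $F=\{W\le M\}$. Then $A:=\{x\in\Omega\mid\omega^x(F)>\frac12\}$ is light.*

*Proof.* We may assume that the compact set $F$ is not empty. Let $x\in A$, and let $x'\in\Gamma$ be nearest to $x$. If $0<r<\operatorname{dist}(x',F)$, then (8) gives $\frac12<c(|x-x'|/r)^\alpha$. Consequently,

$$\operatorname{dist}(x,F)\le C\operatorname{dist}(x,\Gamma)\quad\text{for all }x\in A.$$

Now fix $\xi\in\Gamma$, and let $\eta\in F$ be nearest to $\xi$. For $x\in A$, we have $|\xi-\eta|\le(1+C)|x-\xi|$ and $|x-\eta|\le(2+C)|x-\xi|$. Hence

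$$B_{|x-\eta|}(\eta)\subset B_{(3+2C)|x-\xi|}(\xi),$$

and (7) yields $\omega(\eta,|x-\eta|)\le c\,\omega(\xi,|x-\xi|)$. By (10),

$$\int_Ak(x,\xi)\,dx\le c\int_\Omega\frac{dx}{\omega(\eta,|x-\eta|)}\le c\,W(\eta)\le c\,M.\qquad\square$$

We need two further elementary facts.

**Lemma 4.5.** *Let $b\in H^1(\Gamma)$ with $b\ge0$ and $\operatorname{ess\,sup}b=1$. There exists $u\in U_{ad}$ with $\sup_\Omega(Su-\psi)=0$ and $Su\le\psi-1$ on $\{\mathcal Hb\le\frac12\}$.*

*Proof.* Put $m=\max|\psi|$ and $t=4m+2$. By Lemma 2.1(ii), the function $t\mathcal Hb-\sup_\Omega(t\mathcal Hb-\psi)$ is a state $Su$. Since $\sup_\Omega\mathcal Hb=1$, the subtracted constant is at least $t-m$. On $\{\mathcal Hb\le\frac12\}$, we thus have $Su-\psi\le\frac t2-(t-m)+m=-1$. □

**Lemma 4.6.** *Let $u\in L^2(\Gamma)\setminus U_{ad}$. The set of all $y_d\in L^2(\Omega)$ for which $f(u)<f(\bar u)$ is open and not empty.*

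*Proof.* Equip $L^2(\Gamma)$ with the equivalent norm $(\kappa\|\cdot\|_\Gamma^2+\|S\cdot\|_\Omega^2)^{1/2}$. Up to a constant, $2f$ is the squared distance from $u_f:=(\kappa+S^*S)^{-1}S^*y_d$. Hence $f(u)<f(\bar u)$ holds exactly if $u_f$ is closer to $u$ than to $U_{ad}$. This condition defines an open neighborhood of $u$. The map $y_d\mapsto u_f$ is continuous, and its range is dense because $S$ is injective. □

We can now prove the main result.

**Theorem 4.1.** *For given $\Omega$, $\psi$ and $\kappa$, the following statements are equivalent.*

(i) *For every $y_d\in L^2(\Omega)$ and every regularizing sequence, $u_n\to\bar u$ in $L^2(\Gamma)$.*

(ii) *For every $y_d\in L^2(\Omega)$, there is a regularizing sequence with $\varepsilon_n=0$ and $u_n\to\bar u$ in $L^2(\Gamma)$.*

(iii) $U_0=U_{ad}$.

(iv) *Conditions* (A) *and* (B) *hold.*

*If they fail, then $\bar u_0$ violates the state constraint for all $y_d$ in a nonempty open subset of $L^2(\Omega)$.*

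*Proof.* Theorem 3.1(iv) shows that (iii) implies (i), and (i) clearly implies (ii). Suppose that there exists $u\in U_0\setminus U_{ad}$. For the desired states of Lemma 4.6, we have $f(\bar u_0)\le f(u)<f(\bar u)$, so that $\bar u_0\notin U_{ad}$. By Theorem 3.1(ii), statement (ii) then fails. Thus (i)–(iii) are equivalent, and the last assertion holds.

*(iv) implies (iii).* Let $u\in U_0$ and $\delta>0$, and take $\ell,\beta,M$ from Lemmas 4.1 and 4.2. The function $\min\{\ell+c_*\beta+\delta,0\}$ belongs to $H^1(\Gamma)$ and vanishes a.e. on $\{W>M\}$. By (B), it is zero. Hence (12) gives

$$\psi-Su\ge\ell-\beta\ge-(c_*+1)\beta-\delta\quad\text{a.e. on }\Gamma.$$

The right-hand side tends to zero in $L^2(\Gamma)$ as $\delta\to0$, so $Su\le\psi$ a.e. on $\Gamma$. By (A), we obtain $Su\le\mathcal H\psi\le\psi$ in $\Omega$.

*(iii) implies (A).* Suppose that $a:=\max_{\overline\Omega}(\mathcal H\psi-\psi)>0$. Take a Lipschitz function $g$ with $|g-\psi|\le a/4$ on $\Gamma$, and define $u$ by

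$$Su=\mathcal Hg-\max_{\overline\Omega}(\mathcal Hg-\psi).$$

Then $\max(Su-\psi)=0$, while $Su-\psi\le-a/2$ on $\Gamma$. For $u':=u+a/4$, the set $\{Su'>\psi\}$ is relatively compact in $\Omega$. By Lemma 4.3, $u+t\in U_0$ for small $t>0$. Since $u+t\notin U_{ad}$, this contradicts (iii).

*(iii) implies (B).* Suppose that $b\in H^1(\Gamma)\setminus\{0\}$ vanishes a.e. outside $F=\{W\le M\}$. We replace $b$ by $\min\{|b|,1\}$, multiply by a Lipschitz cutoff function and normalize. In this way, we may assume that $b\ge0$, that $\operatorname{ess\,sup}b=1$, and that $b$ vanishes on a nonempty open subset of $\Gamma$.

Since $\mathcal Hb(x)\le\omega^x(F)$, the set $A=\{\mathcal Hb>\frac12\}$ is light by Lemma 4.4. Moreover, $A\ne\Omega$ by (8). The control $u$ of Lemma 4.5 therefore satisfies $Su\not\equiv\psi$ and $\{S(u+1)>\psi\}\subset A$. Lemma 4.3 with $u'=u+1$ again gives $u+t\in U_0\setminus U_{ad}$ for small $t>0$. □

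**Corollary 4.1.** *Condition* (B) *implies that $\{\xi\in\Gamma\mid k(\cdot,\xi)\notin L^1(\Omega)\}$ is dense in $\Gamma$. For $N=2$, the converse holds as well.*

*Proof.* By (10), the set in question is $\{W=\infty\}$. If it is not dense, Baire's theorem shows that one of the closed sets $\{W\le M\}$, $M\in\mathbb N$, has an interior point. A Lipschitz bump function then violates (B). If it is dense, each set $\{W>M\}$ is open and dense. For $N=2$ this implies (B), because $H^1(\Gamma)\subset\mathcal C(\Gamma)$. □

A single desired state can be treated by the same tools. Let $\Gamma_\infty$ be the closed set of all $\xi\in\Gamma$ such that $W$ is unbounded in every neighborhood of $\xi$.

**Theorem 4.2.** *Assume that $N=2$ or $\Gamma_\infty=\emptyset$, and that $\bar y\not\equiv\psi$. Then $\bar u_0=\bar u$ holds if and only if $\bar u$ minimizes $f$ over*

$$U':=\{u\in L^2(\Gamma)\mid Su\le\psi\ \text{ on }\Gamma_\infty\}.$$

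*Proof.* We first show that $U_0\subset U'$. Only the case $N=2$ needs an argument. There, the inequality of Lemma 4.2 extends by continuity to the closure of $\{W>M\}$, which contains $\Gamma_\infty$. Using (12) and letting $\delta\to0$, we obtain the inclusion. Thus the stated condition is sufficient.

Conversely, let $\bar u_0=\bar u$. Consider $u$ with $Su\in\mathcal C(\overline\Omega)$ and $Su<\psi$ on $\Gamma_\infty$. Such controls are dense in $U'$. For $N=2$, this follows by subtracting small constants, and for $\Gamma_\infty=\emptyset$ from the density of Lipschitz functions in $H^1(\Gamma)$.

The compact set $A=\{x\in\overline\Omega\mid Su\ge\psi\}$ does not meet $\Gamma_\infty$. Hence $W$ is bounded on $\{\xi\in\Gamma\mid\operatorname{dist}(\xi,A)\le r\}$ for some $r>0$. For the remaining $\xi$, the kernel $k(\cdot,\xi)$ is uniformly bounded on $A\cap\Omega$ by (10). Thus $A\cap\Omega$ is light. Lemma 4.3 and the optimality of $\bar u$ in $U_0$ give $f'(\bar u)(u-\bar u)\ge0$. By density and convexity, $\bar u$ minimizes $f$ over $U'$. □

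**Corollary 4.2.** *Let $\Omega\subset\mathbb R^2$ be a polygon and $\bar y\not\equiv\psi$. For a regularizing sequence with $\varepsilon_n=0$, we have $u_n\to\bar u$ if and only if $\bar u$ remains optimal when the state constraint is imposed only at the vertices with interior angle at most $\pi/2$.*

*Proof.* By the Schwarz–Christoffel formula, $d\omega/ds$ is positive and continuous on the open sides. Near a vertex $z$ with angle $\pi/q$, it is comparable to $|\xi-z|^{q-1}$. For $\xi$ near $z$ and small $r$, the measure $\omega(\xi,r)$ is thus comparable to $r(r+|\xi-z|)^{q-1}$. By (5), $W$ is bounded near $z$ exactly if $q<2$. Hence $\Gamma_\infty$ consists of the stated vertices, and Theorems 3.1(ii) and 4.2 apply. □

## 5. Domains with a dense set of ridges

Since $W$ is finite almost everywhere, it is not evident that (B) can hold. We obtain examples by rotating a curve with densely many sharp peaks.

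**Lemma 5.1.** *Let $\{t_j\}_{j=1}^\infty$ be a dense sequence of distinct points in $(0,\pi)$, and let $0<\delta\le1$. There exist a Lipschitz function $\varphi:[0,\pi]\to[-\delta,\delta]$ and numbers $r_j>0$ such that*

$$\varphi(t)\le\varphi(t_j)-2|t-t_j|\quad\text{for }|t-t_j|<r_j,\quad j\in\mathbb N. \tag{14}$$

*Proof.* Put

$$r_j:=\delta\,2^{-j-3}\min\{1,\ t_j,\ \pi-t_j,\ |t_j-t_1|,\dots,|t_j-t_{j-1}|\},\qquad I_j:=(t_j-r_j,t_j+r_j).$$

As $\sum_j|I_j|\le\delta/4$, almost every $t$ lies in only finitely many $I_j$. Define $\sigma(t):=\operatorname{sign}(t_j-t)$, where $j$ is the largest index with $t\in I_j$, and $\sigma(t):=0$ if there is no such index. Then $\varphi(t):=4\int_0^t\sigma$ is Lipschitz, and $|\varphi|\le\delta$.

Let $\rho:=|t-t_j|<r_j$. If $i>j$ and $I_i$ meets the segment between $t_j$ and $t$, then

$$|t_i-t_j|\le\rho+r_i\le\rho+\tfrac12|t_i-t_j|.$$

Hence $|t_i-t_j|\le2\rho$ and $|I_i|\le2^{-i-1}\rho$. These intervals cover a part of the segment of length at most $\rho/4$. On the rest, $\sigma=\operatorname{sign}(t_j-\cdot)$. Therefore $\varphi(t)-\varphi(t_j)\le4(-\frac34\rho+\frac14\rho)=-2\rho$. □

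**Theorem 5.1.** *For every $N\ge2$ and $0<\delta\le1$, there is a star-shaped Lipschitz domain $\Omega\subset\mathbb R^N$ with $\Gamma\subset\{e^{-\delta}\le|x|\le e^\delta\}$ that satisfies* (B). *On this domain, $u_n\to\bar u$ holds for every superharmonic $\psi\in\mathcal C(\overline\Omega)$, every $y_d\in L^2(\Omega)$ and every regularizing sequence, including those with $\varepsilon_n=0$.*

*Proof.* Let $\vartheta(x)=\arccos(x_N/|x|)$ be the polar angle, and take $\varphi$ from Lemma 5.1. We set

$$p(x):=|x|\,e^{-\varphi(\vartheta(x))},\quad p(0):=0,\qquad \Omega:=\{p<1\},\qquad x_0:=0.$$

The function $p$ is Lipschitz, and $x\cdot\nabla p=p$ a.e. Hence $\xi\cdot\nabla p\ge\frac12$ a.e. near any $\xi\in\Gamma$, so $\Gamma$ is locally a Lipschitz graph. The radial projection is a bi-Lipschitz map from $\Gamma$ onto the unit sphere.

We claim that $W=\infty$ on each ridge $\Sigma_j:=\{\xi\in\Gamma\mid\vartheta(\xi)=t_j\}$. Introduce the coordinates $a=\varphi(t_j)-\log|x|$ and $\tau=\vartheta(x)-t_j$. For small $a_0\in(0,r_j)$, let

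$$O:=\{x\in\Omega\setminus\{0\}\mid a<a_0,\ |\tau|<r_j\}.$$

By (14), we have $a>2|\tau|$ in $O$. In particular, $a=a_0$ on $\partial O\cap\Omega$. The function $h:=a^2-3\tau^2$ satisfies $h\ge a^2/4$ on $\overline O$ and, if $a_0$ is small enough,

$$|x|^2\Delta h=-4-(N-2)(2a+6\tau\cot\vartheta)<0\quad\text{in }O.$$

Let $G$ be the Dirichlet Green function of $\Omega$ with pole $0$. The maximum principle yields $G\le ch\le ca^2$ in $O$.

Now let $\xi\in\Sigma_j$ and let $r$ be small. Choose a smooth function $\chi\ge0$ with support in $B_{2r}(\xi)$, with $\chi=1$ on $B_r(\xi)$ and $|\Delta\chi|\le cr^{-2}$. Since $\chi(0)=0$, Green's representation formula gives

$$\omega(\xi,r)\le\int_\Gamma\chi\,d\omega=\int_\Omega G\,\Delta\chi\,dx\le c\,r^N .$$

Thus the integral (5) diverges, and the claim is proved.

Suppose that $b\in H^1(\Gamma)$ vanishes a.e. on $\{W>M\}$. This open set contains a band around each compact set $\Sigma_j$. On almost every meridian of $\Gamma$, the function $b$ has a representative that is continuous in $\vartheta\in(0,\pi)$ and vanishes near every $t_j$. As the $t_j$ are dense, $b=0$. Hence (B) holds. Superharmonic bounds satisfy (A), so Theorem 4.1 completes the proof. □

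## 6. Discussion on the parameter threshold

Finally, we show that the lower bound on $\varepsilon$ in (3) cannot be relaxed to the order $\lambda^2$ as soon as some part of $\Gamma$ is regular.

**Lemma 6.1.** *Assume that $\inf_Df<f(\bar u)$. Then a regularizing sequence satisfies $u_n\to\bar u$ if and only if $\varepsilon_n/\lambda_n^2\to\infty$. If $\varepsilon_n/\lambda_n^2$ is bounded, no weak accumulation point of $\{u_n\}$ belongs to $U_{ad}$.*

*Proof.* Let $\varepsilon_n/\lambda_n^2$ be bounded. Choose $(u,w)$ with $Su+w\le\psi$, $S^*w=0$ and $f(u)<f(\bar u)$. We apply Lemma 3.1 to $(\bar u+t(u-\bar u),tw)$. For small $t>0$, the convexity of $f$ gives

$$\limsup_nf(u_n)\le f(\bar u)-t\big(f(\bar u)-f(u)\big)+c\,t^2<f(\bar u).$$

Every weak accumulation point thus has a smaller objective value than $\bar u$ and is infeasible. Applied to subsequences, this shows that $\varepsilon_n/\lambda_n^2\to\infty$ is necessary. It is sufficient by Theorem 3.1(i). □

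**Theorem 6.1.** *Suppose that $\Gamma$ is of class $\mathcal C^2$ near one of its points. Then $U_0\ne U_{ad}$ for every $\psi\in\mathcal C(\overline\Omega)$. Moreover, for all $y_d$ in a nonempty open subset of $L^2(\Omega)$, a regularizing sequence satisfies $u_n\to\bar u$ if and only if $\varepsilon_n/\lambda_n^2\to\infty$.*

*Proof.* Near the given point $\xi$, write $\Omega=\{\rho>0\}$ with $\rho\in\mathcal C^2$ and $|\nabla\rho|\ge1$. Let $\chi$ be a smooth cutoff function with small support that equals one near $\xi$, and put $w:=-\Delta(\chi\rho^2)$. The function $\chi\rho^2$ and its gradient vanish on $\Gamma$, so $S^*w=0$ by (6). Furthermore, $w$ is bounded, and $w\le-1$ in $\Omega\cap B_r(\xi)$ for some $r>0$.

Let $b\ge0$ be a Lipschitz function on $\Gamma$ with maximum one and support in $B_{r'}(\xi)$, where $r'\le r/2$. By (10), we have $\mathcal Hb\le c(r)\,\omega(\xi,r')$ outside $B_r(\xi)$. This bound is at most $\frac12$ for small $r'$. The control $u$ of Lemma 4.5 then satisfies $Su\le\psi-1$ outside $B_r(\xi)$. Consequently, $S(u+t)+tw\le\psi$ for small $t>0$, and $u+t\in D\setminus U_{ad}$. The assertions follow from $D\subset U_0$ and Lemmas 4.6 and 6.1. □

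On smooth domains, almost no restriction on the data is needed. The first step of the following proof is related to the existence of mean value densities in [7].

**Lemma 6.2.** *If $\Gamma$ is of class $\mathcal C^\infty$, then $D$ is dense in $U_0$.*

*Proof.* For $\zeta\in L^2(\Omega)$, let $\Phi_\zeta\in H^2(\Omega)\cap H_0^1(\Omega)$ solve $-\Delta\Phi_\zeta=\zeta$. Green's formula gives $\mathcal H^*\zeta=-\partial_\nu\Phi_\zeta$. If $\zeta$ is bounded, then $\Phi_\zeta\in\mathcal C^1(\overline\Omega)$, and $\mathcal H^*\zeta$ is continuous. By Hopf's lemma, $\mathcal H^*1>0$ on $\Gamma$.

*Step 1. If $\zeta\in L^\infty(\Omega)$ and $\mathcal H^*\zeta>0$ on $\Gamma$, there exists $w\in\ker S^*$ with $w\le\zeta$.*

The function $\Delta(\Phi_1^2)=2|\nabla\Phi_1|^2-2\Phi_1$ has a positive lower bound near $\Gamma$. For large $C$, the function $Z:=\Phi_\zeta-C\Phi_1^2$ is therefore superharmonic near $\Gamma$. On $\Gamma$, we have $Z=0$ and $-\partial_\nu Z=\mathcal H^*\zeta>0$. Hence there is $d_0>0$ such that $Z$ is positive and superharmonic where $0<\operatorname{dist}(x,\Gamma)<2d_0$.

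Let $m>0$ be the minimum of $Z$ on $\{\operatorname{dist}(x,\Gamma)=d_0\}$. Choose a smooth, concave, nondecreasing function $\eta$ with $\eta(t)=t$ for $t\le m/4$ that is constant for $t\ge m/2$. Put $Y:=\eta(Z)$ where $\operatorname{dist}(x,\Gamma)<d_0$, and $Y:=\eta(m)$ in the rest of $\Omega$. Then $Y\in H^2(\Omega)$ and $\Delta Y\le0$. Near $\Gamma$, we have $\Phi_\zeta-Y=C\Phi_1^2$, which has zero trace and zero normal derivative. By (6), the function

$$w:=-\Delta(\Phi_\zeta-Y)=\zeta+\Delta Y\le\zeta$$

belongs to $\ker S^*$.

*Step 2. The operator $\mathcal H^*S$ is an isomorphism from $L^2(\Gamma)$ onto $H^2(\Gamma)$, and $Su$ is smooth on $\overline\Omega$ if $\mathcal H^*Su$ is smooth.*

We use the regularity theory for the Dirichlet problems of $\Delta$ and $\Delta^2$, see [16, Chapter 2]. If $u\in L^2(\Gamma)$, then $Su\in H^{3/2}(\Omega)$ and $\Phi_{Su}\in H^{7/2}(\Omega)$, so that $\mathcal H^*Su\in H^2(\Gamma)$. Conversely, for $z\in H^2(\Gamma)$, the problem

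$$\Delta^2\Phi=0\ \text{ in }\Omega,\qquad \Phi=0,\quad-\partial_\nu\Phi=z\ \text{ on }\Gamma$$

has a unique solution $\Phi\in H^{7/2}(\Omega)$, which is smooth if $z$ is smooth. The harmonic function $-\Delta\Phi$ has its trace in $H^1(\Gamma)$ and is thus a state $Su$. Both maps are continuous and inverse to each other.

*Step 3.* Let $u\in U_0$. Using the heat semigroup of the closed manifold $\Gamma$, define $u_t$ by

$$\mathcal H^*Su_t=e^{t\Delta_\Gamma}\mathcal H^*Su,\qquad t>0.$$

By Step 2, $Su_t$ is smooth, and $u_t\to u$ in $L^2(\Gamma)$ as $t\to0$. The semigroup preserves positivity, so $\mathcal H^*Su_t\le e^{t\Delta_\Gamma}\mathcal H^*\psi$. The right-hand side converges uniformly to $\mathcal H^*\psi$. For every $\delta>0$ and all sufficiently small $t$, we obtain

$$\mathcal H^*\big(\psi-S(u_t-\delta)\big)>0\quad\text{on }\Gamma.$$

Step 1 shows that $u_t-\delta\in D$. □

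**Theorem 6.2.** *Let $\Gamma$ be of class $\mathcal C^\infty$, and consider a regularizing sequence.*

(i) *If $\varepsilon_n/\lambda_n^2\to\gamma\in[0,\infty]$, then $u_n\to\bar u_\gamma$ in $L^2(\Gamma)$.*

(ii) *Assume that $\bar u$ is not the unconstrained minimizer of $f$ and that $\bar y\not\equiv\psi$. Then $\bar u_\gamma$ violates the state constraint for every $\gamma<\infty$, and $u_n\to\bar u$ holds if and only if $\varepsilon_n/\lambda_n^2\to\infty$.*

*Proof.* Part (i) follows from Theorem 3.1 and Lemma 6.2. By Hopf's lemma, $d\omega/ds$ has a positive lower bound. Hence $W$ is bounded and $\Gamma_\infty=\emptyset$. Under the assumptions of (ii), Theorem 4.2 gives $\bar u_0\ne\bar u$. Together with Lemma 6.2, this yields $\inf_Df=f(\bar u_0)<f(\bar u)$. Part (ii) now follows from Lemma 6.1 and part (i). □

**Remark 6.1.** The violation can be arbitrarily large. Let $\Omega$ be the unit disc, $\psi=0$ and $l\in\mathbb N$. In polar coordinates, the control $u=-1+(l+1)^2\cos l\phi$ has the state

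$$y=-1+(l+1)\,r^l\cos l\phi .$$

The operator $\mathcal H^*\mathcal H$ multiplies $\cos j\phi$ by $1/(2j+2)$. Hence $\mathcal H^*y=\frac12(\cos l\phi-1)\le0$, and $u\in U_0$. Being a sum of two eigenfunctions of $S^*S$, the control has the form $u=S^*v$. For $y_d:=y+\kappa v$, we have $f'(u)=0$ and thus $\bar u_0=u$. If $\varepsilon_n=o(\lambda_n^2)$, the states converge to $y$, whose maximum exceeds the bound by $l$.

**Remark 6.2.** One range of parameters is not settled here. On a nonsmooth domain with $\bar u_0\ne\bar u$, we have not identified the limit if $\varepsilon_n=o(\lambda_n^2)$ but $\varepsilon_n\ne o(\lambda_n^3)$. Theorem 3.1(iii) covers this range whenever $D$ is dense in $U_0$, but we do not claim this density for general Lipschitz domains.
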